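\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dp}{D_{\mathrm{proj}}}
\newcommand{\De}{D_{\mathrm{ent}}}
\DeclareMathOperator{\ord}{ord}

\title{The minimum distance of the range of the ADRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the range of the approximate discrete Radon transform (ADRT)
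of $N\times N$ images, $N=2^n$, as a linear code. For a single quadrant the
minimum distance is exactly $\log_2N+1$, and the loss of any one projection
destroys uniqueness. The distance does not change when the slopes $[0,1]$ are
extended to $[-1/2,1]$. We show that adding instead any fixed interval of
slopes of positive length in $[-1,-1/2]$ raises the distance to $N^{1-o(1)}$,
whether it is counted in entries or in whole projections. The exponent is
optimal, and the same estimate holds for the full ADRT. The lower bound is
proved by relating the nonzero projections of an image to the geometry of its
lower boundary, and then applying an incidence theorem of Orponen and Shmerkin
over many scales.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 44A12, 65R10, 94B65, 28A80, 68U05

\section{Introduction}

The Radon transform assigns to a function on the plane one projection for each
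direction, formed by integrating along the lines in that direction. These data
are highly redundant. A compactly supported function is determined by any
infinite set of its projections, and the projections are tied together by the
moment conditions that describe the range \cite{Natterer}.

For a discretization, redundancy has a natural measure. The range is a linear
code, and its \emph{minimum distance} is the least number of nonzero entries in
the transform of a nonzero image. It is also the least number of faulty
measurements that can pass every range condition. One may count whole
projections in place of entries. For an injective transform, this second
distance is the least number of projections whose loss destroys uniqueness.

For sums along straight lattice lines, the effect of losing projections is
classical. It is governed by the criterion of Katz \cite{Katz}, and it underlies
the use of the Mojette transform as an erasure code \cite{Guedon} and the
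recovery of missing projections by means of ghost images \cite{Chandra}. In the
simplest case the projections of integer slope of an image with $N$ columns are
values of a single polynomial of degree less than $N$. So at most $N-1$ of them
vanish, unless the image does.

The approximate discrete Radon transform (ADRT) \cite{Brady,Gotz} gains its
speed by summing over recursively defined digital lines. For an $N\times N$
image with $N=2^n$, each of its four quadrants has $N$ projections. The degree
argument does not apply to digital lines, and its conclusion is false: we give
an image for which $7N/4-2$ of the $2N$ projections with slopes in $[-1,1]$
vanish.

Li, Ren and Rim \cite{LRR} characterized the range of the single-quadrant ADRT by
$N(N-1)/2$ independent linear constraints, so that about a third of the data is
redundant. In this work we ask how much protection such constraints give, and
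how far it can be improved by further slopes. For one quadrant the answer is
elementary. There are $n+1$ errors that pass all the constraints, and every one
of the $N$ projections is indispensable. The distance stays at $n+1$ even if all
slopes in $[-1/2,0]$ are added. Our main result, Theorem~\ref{thm:main}, is that
$-1/2$ is a threshold. If any fixed interval of slopes of positive length in
$[-1,-1/2]$ is added to the quadrant, then for each $\varepsilon>0$ and all
large $N$, every nonzero image has at least $N^{1-\varepsilon}$ nonzero
projections. A single pixel shows that the exponent cannot be raised. In
particular the full ADRT has minimum distance $N^{1-o(1)}$. We know of no
earlier estimate of the distance of the ADRT.

Previous work on the inversion of the ADRT has been concerned with whole
quadrants of data. Press \cite{Press} gave a multigrid inverse, and Rim
\cite{Rim20} an exact inverse from one quadrant. The latter was shown in
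\cite{LRR} to be a bijection between images on half-strips, which is the setting
we use. A spectral decomposition of the levels of the transform appears in
\cite{LORR}, and left inverses suited to noisy data in \cite{Rim26}. Our
single-quadrant examples are, up to signs and shifts, $n$-th vertical
differences of the inverse images of point data studied in \cite{LRR}.

The proof of the lower bound follows the lowest nonzero row of each section of
the image. This gives a finite set in the plane. When sections are merged, each
slope splits into finer slopes. We show that many of these carry a nonzero
projection, provided that the planar set does not pile up along lines of that
slope. The more widely the nonzero slopes are already spread, the less piling up
is possible, and the incidence theorem of Orponen and Shmerkin \cite{OS} turns
this into a strict gain in the exponent. The idea of iterating that gain until
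the exponent is extremal comes from the work of Orponen, Shmerkin and Wang
\cite{OSW} on radial projections. We also use the uncertainty argument of Donoho
and Stark \cite{DS}, and a special case of a bound on minimally dependent product
tensors \cite{LP}. Both are proved below in the form needed, so the theorem of
\cite{OS} is the only external result required.

Our results concern exact determination of the image. They give neither a fast
decoder nor a bound on the amplification of noise. We do not decide whether the
factor $N^{-o(1)}$ can be replaced by a constant.

\section{Digital lines and projections}

This section fixes the notation and records two algebraic properties of the
ADRT. Throughout, $N=2^n$, and the letters $B,L,M,P$ also denote powers of two.
We write
\[
  I_N:=\{0,\dots,N-1\},\qquad J_N:=\{-N,\dots,N-1\}.
\]
An \emph{image of width $N$} is a function $f:\ZZ\times I_N\to\RR$ that vanishes
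on all sufficiently low rows. It is \emph{square} if it is supported in
$I_N\times I_N$. We identify its $j$-th column with
$f_j:=\sum_i f(i,j)z^i$, an element of the field $\KK:=\RR((z))$ of formal
Laurent series. The images of width $N$ then form the vector space $\KK^N$.

The \emph{order} of a series is its lowest exponent, with $\ord 0:=\infty$. The
order of a vector or a matrix is the least order of its entries. Thus $\ord f$
is the lowest row on which $f$ is nonzero.

\begin{definition}
For $j\in I_N$ and $s\in J_N$, write $j=\sum_{b=1}^n j_b2^{b-1}$ with
$j_b\in\{0,1\}$, and put
\[
  s^{(b)}:=\lfloor s/2^{n-b}\rfloor,\qquad
  \phi_b(s):=\lceil s^{(b)}/2\rceil,\qquad
  d_N(s,j):=\sum_{b=1}^n j_b\,\phi_b(s).
\]
The \emph{digital line} of height $h$ and slope $s$ is
$\{(h+d_N(s,j),j):j\in I_N\}$. The sum of $f$ over this line is the coefficient
of $z^h$ in the \emph{projection}
\begin{equation}\label{eq:R}
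  R_N[f]_s:=\sum_{j\in I_N}z^{-d_N(s,j)}f_j .
\end{equation}
\end{definition}

For $s\in I_N$ this is the single-quadrant ADRT of \cite{LRR}, with the recursion
written out; see also \cite[Lemma 2.1]{Rim26}. Since
$\phi_b(-1-s)=-\phi_b(s)$, the negative $s$ give the reflected quadrant. The
\emph{full ADRT} of a square image consists of the $2N$ projections \eqref{eq:R}
of the image and those of its transpose. The line with index $s$ has geometric
slope $s/N+O(1/N)$. As $|\phi_b(s)|\le2^{b-1}$, we have $|d_N(s,j)|<N$, and so
\begin{equation}\label{eq:low}
  \ord R_N[f]_s\ge\ord f-N .
\end{equation}

\begin{definition}
For $\Theta\subset[-1,0]$, consider the projections $R_N[f]_s$ with $s\in I_N$
or $s/N\in\Theta$. We denote by $\Dp(N,\Theta)$ the least number of these that
are nonzero, as $f$ ranges over the nonzero square images. We denote by
$\De(N,\Theta)$ the least total number of their nonzero coefficients.
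\end{definition}

The single quadrant is the case $\Theta=\emptyset$.

\subsection{Images with one projection}

Let $s\in I_N$. The number $\phi_b(s)$ equals $s^{(b-1)}$ or $s^{(b-1)}+1$,
according as $s^{(b)}$ is even or odd. Let $\psi_b(s)$ be the other of these two
values. Then
\begin{equation}\label{eq:psi}
  0\le\psi_b(s)\le2^{b-1},\qquad \psi_b(s)=0\iff s^{(b)}=1 .
\end{equation}
In particular $\psi_b(s)$ vanishes for at most one $b$. Define $a_s\in\KK^N$ by
\[
  (a_s)_j:=\prod_{b=1}^n\bigl(-z^{\psi_b(s)}\bigr)^{j_b}.
\]
By \eqref{eq:psi}, this is a square image of order zero with values in
$\{0,\pm1\}$. The sum \eqref{eq:R} factors over the digits of $j$, giving
\begin{equation}\label{eq:product}
  R_N[a_s]_{s'}=\prod_{b=1}^n\bigl(1-z^{\psi_b(s)-\phi_b(s')}\bigr),
  \qquad s'\in J_N .
\end{equation}
The next lemma restates the half-strip inversion of \cite{LRR} in these terms.

\begin{lemma}\label{lem:basis}
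For $s,s'\in I_N$ we have $R_N[a_s]_{s'}=0$ if $s'\ne s$, while
$R_N[a_s]_s=\pm z^{-k}(1-z)^n$ for some $0\le k\le n$. Every $f\in\KK^N$
satisfies
\begin{equation}\label{eq:expand}
  f=\sum_{s\in I_N}\frac{R_N[f]_s}{R_N[a_s]_s}\,a_s ,
\end{equation}
and there is $s\in I_N$ with $\ord R_N[f]_s\le\ord f$.
\end{lemma}

\begin{proof}
If $s\neq s'$, take the least $b$ with $s^{(b)}\ne s'^{(b)}$. Then
$\phi_b(s')=\psi_b(s)$, and \eqref{eq:product} vanishes. If $s=s'$, each factor
is $1-z^{\pm1}$. Hence the $N$ vectors $a_s$ are a basis of $\KK^N$, and
\eqref{eq:expand} follows. The $s$-th term there has order at least
$\ord R_N[f]_s$, which proves the last assertion.
\end{proof}

\subsection{Sections}

Let $N=LB$. An image $f$ of width $N$ consists of $B$ \emph{sections}
$f^\ell:=(f_{\ell L+j})_{j\in I_L}$, $\ell\in I_B$. We call the slopes
$\tau B+t$, $t\in I_B$, the \emph{children} of $\tau\in J_L$.

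\begin{lemma}\label{lem:sections}
For $\tau\in J_L$ let $G_\tau\in\KK^B$ have the columns
$(G_\tau)_\ell:=z^{-\tau\ell}R_L[f^\ell]_\tau$. Then
\[
  R_N[f]_{\tau B+t}=R_B[G_\tau]_t,\qquad t\in I_B .
\]
\end{lemma}

\begin{proof}
Let $s=\tau B+t$ and $L=2^l$. Then $\phi_b(s)=\phi_b(\tau)$ for $b\le l$, and
$\phi_{l+c}(s)=\tau2^{c-1}+\phi_c(t)$ for $c\ge1$, where $s,\tau,t$ are regarded
as slopes at the widths $N,L,B$. Therefore
$d_N(s,\ell L+j)=d_L(\tau,j)+\tau\ell+d_B(t,\ell)$. Insert this in \eqref{eq:R}.
\end{proof}

\section{Minimum distance}

We begin with the upper bounds. We then show that a fan of steep reflected slopes
makes the distance tend to infinity. The remaining subsections amplify this weak
statement to $N^{1-o(1)}$.

\subsection{Images with few projections}

\begin{theorem}\label{thm:one}
Let $n\ge1$. For each $s\in I_N$, the single-quadrant ADRT with the projection of
slope $s$ omitted is not injective on square images. If
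$\Theta\subset[-1/2,0]$, then
\[
  \Dp(N,\Theta)=1,\qquad \De(N,\Theta)=n+1 .
\]
\end{theorem}

\begin{proof}
The image $a_s$ proves the first claim. If $s\ge N/2$, then $\psi_1(s)=0$. Also
$\phi_1(s')=0$ for $-N/2\le s'<0$, so \eqref{eq:product} vanishes for these $s'$
as well. Among the slopes $s'\ge-N/2$, the image $a_s$ therefore has one nonzero
projection, with $n+1$ terms.

Conversely, let $f$ be a nonzero square image whose single-quadrant ADRT has $w$
nonzero entries. Choose $j$ with $f_j\ne0$. By \eqref{eq:expand}, the nonzero
polynomial $(1-z)^nf_j$ has at most $w$ terms. Its coefficients $c_i$ satisfy
$\sum_ic_i\,i^k=0$ for $0\le k<n$. Since Vandermonde matrices are nonsingular,
$w\ge n+1$.
\end{proof}

Two complete quadrants can also miss an image at most of their slopes.

\begin{example}\label{ex:quarter}
For $n\ge2$ we have $\Dp(N,[-1,0])\le N/4+2$. To see this, take
$f_j=\prod_b(-z^{c_b})^{j_b}$ with integers $|c_b|\le2^{b-1}$. After a vertical
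shift, $f$ is square. As in \eqref{eq:product}, its projection of slope $s$
vanishes exactly when $s^{(b)}\in\{2c_b-1,2c_b\}$ for some $b$.

With $c_1=0$ and $c_2=-2$, the surviving values of $s^{(2)}$ are $-3,2,3$.
Suppose that $k\ge3$ values of $s^{(b-1)}$ survive, two of them consecutive.
Choose $c_b$ so that these two are $c_b-1$ and $c_b$. Then $2k-2$ values of
$s^{(b)}$ survive, and any third old value gives two consecutive new ones. So
$2^{b-2}+2$ values survive at stage $b$.
\end{example}

\subsection{A logarithmic bound}

From now on we fix $M\ge2$ and an integer $\tau_0$ with $-M\le\tau_0<-M/2$. For
$N\ge M$ let
\[
  W_N:=I_N\cup\{s\in J_N:\lfloor sM/N\rfloor=\tau_0\}.
\]
If $N\ge L\ge M$, the children of a slope in $W_L$ lie in $W_N$. How large $N$
must be in the statements below may depend on $M$ and $\tau_0$. The following
lemma is the only place where we use $\tau_0<-M/2$.

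\begin{lemma}\label{lem:log}
If $N=2^rM$, every nonzero $f\in\KK^N$ has at least $r+1$ nonzero projections
with slopes in $W_N$.
\end{lemma}

\begin{proof}
At width $M$ we have $\phi_b(\tau_0)\le-1$ for all $b$. By \eqref{eq:psi} and
\eqref{eq:product}, $R_M[a_\tau]_{\tau_0}\neq0$ for every $\tau\in I_M$. So
\eqref{eq:expand} yields an identity
\begin{equation}\label{eq:relation}
  \sum_{\tau\in W_M}c_\tau R_M[g]_\tau=0\quad\text{for all }g\in\KK^M,
\end{equation}
in which every $c_\tau\in\KK$ is nonzero.

Put $B=2^r$ and split $f$ into $B$ sections of width $M$. For
$s=\tau B+t\in W_N$ define $v_s\in\KK^B$ by
\[
  (v_s)_\ell:=z^{\tau\ell}(a_t)_\ell=\prod_{b=1}^r\lambda_b(s)^{\ell_b},
  \qquad \lambda_b(s):=-z^{\tau2^{b-1}+\psi_b(t)} .
\]
By Lemmas~\ref{lem:basis} and~\ref{lem:sections}, the vector
$(R_M[f^\ell]_\tau)_{\ell}$ is a combination of the vectors $v_{\tau B+t}$, in
which $v_s$ occurs exactly when $R_N[f]_s\ne0$. There is at least one such $s$.
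Applying \eqref{eq:relation} to all sections shows that the vectors $v_s$ with
$R_N[f]_s\neq0$ are linearly dependent.

Let $S$ index a minimal dependent subset. It has a relation
$\sum_{s\in S}\kappa(s)v_s=0$, unique up to a factor, and $\kappa$ vanishes
nowhere on $S$. Vectors with the same $\tau$ are independent, so $S$ contains
slopes $\tau B+t$ and $\tau'B+t'$ with $\tau<\tau'$. By \eqref{eq:psi},
$\lambda_b$ can agree at these two slopes only if $\psi_b(t')=0$. Thus at most
one of the functions $\lambda_b$ is constant on $S$.

Let $U_0\subset\KK^S$ consist of the constants, and let
$U_b:=U_{b-1}+\lambda_bU_{b-1}$, with pointwise products. Then $U_r$ is spanned
by the functions $s\mapsto(v_s)_\ell$, so it is the hyperplane annihilated by
$\kappa$. Suppose $U_b=U_{b-1}$. Then multiplication by $\lambda_b$ preserves
$U_b$, and hence $U_{b+1},\dots,U_r$. It follows that $\lambda_b\kappa$ is a
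multiple of $\kappa$, so $\lambda_b$ is constant. The dimension therefore
increases in at least $r-1$ of the $r$ steps, and $|S|-1=\dim U_r\ge r$.
\end{proof}

For the induction we keep only those projections that begin near the bottom of
the image.

\begin{definition}
Let $N\ge M$ and $0\ne f\in\KK^N$. The set of \emph{visible slopes} of $f$ is
\[
  V(f):=\{s\in W_N:\ord R_N[f]_s\le\ord f+10nN\}.
\]
For a nonnegative measure $\mu$ on $J_N$ and $P\le N$, let $\mu^{[P]}$ be its
image on $J_P$ under $s\mapsto\lfloor sP/N\rfloor$. We write
$\|\mu\|_P:=\max_{\sigma\in J_P}\mu^{[P]}(\sigma)$.
\end{definition}

\begin{corollary}\label{cor:start}
For each $\varepsilon>0$ there is $P_0$ such that, for all large $N$, every
nonzero $f\in\KK^N$ has a probability measure $\mu$ on $V(f)$ with
$\|\mu\|_{P_0}\le\varepsilon$.
\end{corollary}

\begin{proof}
Take $P_0=2^rM$ with $r+1\ge1/\varepsilon$. By Lemma~\ref{lem:log}, the matrix of
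$R_{P_0}$ with rows $W_{P_0}$ has a left inverse over $\KK$ after any $r$ or
fewer rows are deleted. Choose one in each case, and let $-C_0$ be a lower bound
for their orders. Then every nonzero $g\in\KK^{P_0}$ has at least $r+1$ slopes
$\tau\in W_{P_0}$ with $\ord R_{P_0}[g]_\tau\le\ord g+C_0$. Otherwise, recovering
$g$ from the other slopes would give $\ord g>\ord g$.

Apply this to a section of $f$ of width $P_0$ and order $\ord f$. For the
resulting slopes $\tau$ we have $\ord G_\tau\le\ord f+C_0+N$. By
Lemmas~\ref{lem:basis} and~\ref{lem:sections}, each of them has a child whose
projection obeys the same bound. For large $N$ this child is visible. Let $\mu$
be uniform on the chosen children.
\end{proof}

\subsection{Branching Lemma}

We first prove an uncertainty inequality for one quadrant. It improves when the
columns begin at widely different heights.

\begin{lemma}\label{lem:uncertainty}
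Let $G\in\KK^B$, $y\in\RR$ and $H:=B^2+B$. Suppose that $p$ columns of $G$ have
orders that are at most $y$ and differ pairwise by more than $H$. Then the sets
\[
  C:=\{\ell\in I_B:\ord G_\ell\le y+H\},\qquad
  S:=\{t\in I_B:\ord R_B[G]_t\le y+H\}
\]
satisfy $|C|\,|S|\ge pB$.
\end{lemma}

\begin{proof}
Let $A(z)=(z^{-d_B(t,\ell)})_{t,\ell\in I_B}$. Let $U$ be the space of
$v\in\KK^B$ supported in $C$ for which $Av$ is supported in $S$. We show that
$p\le\dim U\le|C||S|/B$.

The space $U$ is the kernel of a submatrix of $A$. Its dimension is at most that
of the corresponding real kernel at $z=-1$. The rows $t\ne t'$ of $A(-1)$ have
inner product $\prod_b(1+(-1)^{\phi_b(t)-\phi_b(t')})=0$, because one of the
exponents is $\pm1$. So $B^{-1/2}A(-1)$ is orthogonal, and its $S\times C$ block
is isometric on that real kernel. The squared Frobenius norm of the block is
$|C||S|/B$, which gives the upper bound.

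Let $\ell_1,\dots,\ell_p$ be the given columns, with orders $o_1<\dots<o_p$. Fix
$i$, put $C_i:=\{\ell:\ord G_\ell\le o_i+H\}\subset C$, and let $G'$ be $G$ with
the columns outside $C_i$ set to zero. By \eqref{eq:low},
\[
  \ord (AG')_t>o_i+H-B=o_i+B^2\qquad(t\in I_B\setminus S).
\]
In the submatrix of $A$ with rows outside $S$ and columns in $C_i$, choose a
nonsingular square submatrix $A_0$ of maximal size, possibly empty. Every minor
of $A$ is a Laurent polynomial with exponents in $[-B^2,0]$. Cramer's rule
therefore gives $\ord A_0^{-1}\ge-B^2$.

We can thus cancel $AG'$ on the rows of $A_0$ by adding to $G'$ a vector of order
greater than $o_i$, supported on the columns of $A_0$. By maximality, this
cancels $AG'$ on all rows outside $S$. The resulting vector lies in $U$, is
nonzero at $\ell_i$, and vanishes at $\ell_{i+1},\dots,\ell_p$. These $p$ vectors
are independent.
\end{proof}

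The lower boundary of an image will be described by the following objects.

\begin{definition}
A \emph{profile of width $B$} is a nonempty set $X\subset I_B$ together with
heights $u_\ell\in[0,B)$, $\ell\in X$. For $\sigma\in J_B$ put
\[
  \pi_\sigma(\ell):=\lfloor u_\ell-\sigma\ell/B\rfloor .
\]
A \emph{tube} is a pair $(\sigma,c)\in J_B\times\ZZ$. Its \emph{points} are the
$\ell\in X$ with $\pi_\sigma(\ell)=c$, and for each of them we say that the pair
$(\ell,\sigma)$ belongs to the tube. An \emph{$m$-selection} is a set
$\cG\subset X\times J_B$ with at most $m$ pairs in each tube. Given measures
$\nu_\ell$ on $J_B$, its \emph{loss} is
\[
  \frac1{|X|}\sum_{(\ell,\sigma)\in(X\times J_B)\setminus\cG}\nu_\ell(\sigma).
\]
\end{definition}

If $\ell,\ell'$ are common points of two tubes with slopes $\sigma,\sigma'$, then
subtracting the defining inequalities gives
\begin{equation}\label{eq:two}
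  |\sigma-\sigma'|\,|\ell-\ell'|<2B .
\end{equation}

\begin{lemma}[Branching]\label{lem:branch}
Let $N=LB$ with $B\ge10n$ and $L\ge\max\{B^3,M\}$, and let $0\ne f\in\KK^N$.
There is a profile $X$ of width $B$, with $f^\ell\ne0$ for $\ell\in X$, that has
the following property. For $\tau\in W_L$, put
$\sigma(\tau):=\lfloor\tau B/L\rfloor$ and
$X_\tau:=\{\ell\in X:\tau\in V(f^\ell)\}$. Then the number $k_\tau$ of children
of $\tau$ in $V(f)$ satisfies
\begin{equation}\label{eq:branch}
  k_\tau\ge\frac{B\,|\pi_{\sigma(\tau)}(X_\tau)|}{150\,n^2\,|X|}.
\end{equation}
\end{lemma}

\begin{proof}
Shift $f$ so that $\ord f=0$. Let $o_\ell:=\ord f^\ell$ and
$b_i:=\#\{\ell:o_\ell<5iN\}$. Since $1\le b_i\le2^n$ for $i\ge1$, there is
$1\le i\le n$ with $b_{i+1}\le2b_i$. Divide $[0,5iN)$ into $5i$ intervals of
length $N$, and let $[y_0,y_0+N)$ be one that contains $o_\ell$ for the most
indices $\ell$. Let $X$ be the set of these indices, and put
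$u_\ell:=(o_\ell-y_0)/L$. Then
\begin{equation}\label{eq:band}
  \#\{\ell:o_\ell<y_0+5N\}\le b_{i+1}\le10n|X| .
\end{equation}

Fix $\tau$ with $X_\tau\neq\emptyset$. By \eqref{eq:low}, for every $\ell$,
\begin{equation}\label{eq:Glow}
  \ord(G_\tau)_\ell\ge o_\ell-\tau\ell-L\ge o_\ell-N .
\end{equation}
For $\ell\in X_\tau$, visibility also gives
\[
  \ord(G_\tau)_\ell\le o_\ell-\tau\ell+10nL\le y:=y_0+3N .
\]
Since $0\le\tau\ell/L-\sigma(\tau)\ell/B<1$, it follows that
\[
  -2\le\frac{\ord(G_\tau)_\ell-y_0}{L}-\pi_{\sigma(\tau)}(\ell)\le10n+1
  \qquad(\ell\in X_\tau).
\]
Choose $p\ge|\pi_{\sigma(\tau)}(X_\tau)|/(15n)$ points of $X_\tau$ at which the
values of $\pi_{\sigma(\tau)}$ are at least $15n$ apart. The orders of the
corresponding columns of $G_\tau$ differ by at least $2L$, and $H=B^2+B\le L$.
So Lemma~\ref{lem:uncertainty} applies to $G_\tau$.

By \eqref{eq:Glow}, each $\ell\in C$ has $o_\ell\le y+H+N<y_0+5N$. Hence
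$|C|\le10n|X|$ by \eqref{eq:band}, and $|S|$ is at least the right side of
\eqref{eq:branch}. Finally $y+H\le(5n+3)N\le10nN$, so by
Lemma~\ref{lem:sections} each $t\in S$ gives a visible child $\tau B+t$.
\end{proof}

\begin{corollary}\label{cor:step}
In the setting of Lemma~\ref{lem:branch}, let $\mu_\ell$ be a measure on
$V(f^\ell)$ for each $\ell\in X$, and let $\bar\mu$ be their average. Let $\cG$
be an $m$-selection with loss $\zeta$ for the measures $\mu_\ell^{[B]}$. Then
there is a measure $\mu$ on $V(f)$ with
\[
  \mu^{[L]}\le\bar\mu,\qquad
  \mu(J_N)=\bar\mu(J_L)-\zeta,\qquad
  \|\mu\|_N\le\frac{150\,n^2m}{B}\,\max_{\ell\in X}\|\mu_\ell\|_L .
\]
\end{corollary}

\begin{proof}
Give $\tau$ the mass $|X|^{-1}\sum\mu_\ell(\tau)$, where the sum is over the
$\ell$ with $(\ell,\sigma(\tau))\in\cG$. Divide this mass equally among the
visible children of $\tau$. The sum has at most $m|\pi_{\sigma(\tau)}(X_\tau)|$
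nonzero terms. So \eqref{eq:branch} shows that such children exist when the mass
is positive, and it gives the last inequality.
\end{proof}

\subsection{Selections with small loss}

We need selections for which $m$ is much smaller than $B$. The first is
elementary and requires little of the measures.

\begin{lemma}\label{lem:weak}
Let $\varepsilon,\rho\in(0,1)$, and let $B$ be large in terms of them. Given a
profile of width $B$, suppose that each $\nu_\ell$ has mass at most $1$, and
gives mass at most $\varepsilon$ to every set of diameter at most $\rho B$. Then
there is a $B^{4/5}$-selection with loss at most $2\varepsilon$.
\end{lemma}

\begin{proof}
Call a tube \emph{rich} if it has more than $m:=B^{4/5}$ points, and select all
pairs in the other tubes. Let $Y$ be the set of points that lie in two rich tubes
with slopes more than $\rho B$ apart. The loss is at most
$\varepsilon+|Y|/|X|$. We may assume $|X|>m$, since otherwise no tube is rich.

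Put $q:=m^2/(4B)$. Take a maximal family $\cT_0$ of rich tubes, any two of which
share at most $q$ points. If it contained $k:=\lceil2|X|/m\rceil\le3B/m$ tubes,
these would cover at least $km-k^2q/2\ge5km/8>|X|$ points. Hence
$|\cT_0|\le2|X|/m$.

Every rich tube $(\sigma,c)$ shares more than $q$ points with some
$(\sigma_0,c_0)\in\cT_0$. Two of these points are at least $q/2$ apart, so
\eqref{eq:two} gives $|\sigma-\sigma_0|\le w:=16B^{2/5}$. Comparing with a common
point, we see that all points of $(\sigma,c)$ satisfy
\[
  |u_\ell-\sigma_0\ell/B-c_0|\le w+2 .
\]
A point of $Y$ satisfies this inequality for two members of $\cT_0$ whose slopes
are at least $\rho B/2$ apart. For a fixed such pair, subtracting the two
inequalities confines $\ell$ to an interval of length $O(w/\rho)$. As $|X|\le B$,
\[
  |Y|=O\bigl(|X|^2m^{-2}w/\rho\bigr)=O\bigl(|X|B^{-1/5}/\rho\bigr).
\]
This is at most $\varepsilon|X|$ for large $B$.
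\end{proof}

To go further we quote an incidence theorem. Let $\delta$ be a negative power of
two. A nonempty finite family $\cP$ of dyadic squares of side $\delta$ is a
\emph{$(\delta,t,C)$-set} if each dyadic square of side $\varrho\in[\delta,1]$
contains at most $C\varrho^t|\cP|$ of them. A \emph{dyadic $\delta$-tube} is the
union of the lines $y=ax+b$ with $(a,b)$ in a dyadic square of side $\delta$ in
$[-1,1)\times\RR$. A family of such tubes is a $(\delta,t,C)$-set if its
parameter squares are.

\begin{theorem}[{Orponen and Shmerkin \cite[Theorem 1.3]{OS}}]\label{thm:OS}
For each $\gamma\in(0,1)$ there is $\varepsilon_0>0$ such that the following
holds for all small $\delta$. Let $\cP$ be a
$(\delta,1,\delta^{-\varepsilon_0})$-set in $[0,1)^2$, and let $\cT$ be a family
of dyadic $\delta$-tubes. Suppose that, for each square of $\cP$, the family
$\cT$ contains a $(\delta,\gamma,\delta^{-\varepsilon_0})$-set of tubes that all
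meet this square. Then $|\cT|\ge\delta^{-2\gamma-\varepsilon_0}$.
\end{theorem}

\begin{lemma}\label{lem:strong}
For each $\gamma\in(0,1)$ there is $\eta\in(0,1-\gamma)$ with the following
property. Let $\varepsilon\in(0,1)$, and let $B$ be large in terms of $\gamma$
and $\varepsilon$. Given a profile of width $B$, suppose that each $\nu_\ell$ has
mass at most $1$ and satisfies
\begin{equation}\label{eq:frostman}
  \nu_\ell(Q)\le B^\eta(|Q|/B)^\gamma
\end{equation}
for every interval of integers $Q\subset J_B$. Then there is a
$B^{1-\gamma-\eta}$-selection with loss at most $\varepsilon$.
\end{lemma}

\begin{proof}
Take $\varepsilon_0$ from Theorem~\ref{thm:OS}, and put
$\eta:=\min\{\varepsilon_0,1-\gamma\}/4$ and
$m:=\lfloor B^{1-\gamma-\eta}\rfloor$. We write $\lessapprox$ for an inequality
up to a factor $C(\log B)^C$, with $C$ depending only on $\gamma$ and
$\varepsilon$. Give the pair $(\ell,\sigma)$ the weight $\nu_\ell(\sigma)$. In
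each tube select the $m$ heaviest pairs, or all of them if there are fewer.
Suppose that the loss exceeds $\varepsilon$.

\emph{Step 1: pairs of comparable weight.}
Pairs of weight at most $\varepsilon/(4B)$ contribute at most $\varepsilon/2$ to
the loss. So for some $\lambda>0$, the unselected pairs with weight in
$(\lambda,2\lambda]$ contribute $\gtrapprox1$. Let $\Sigma_\ell$ be the set of
$\sigma$ for which $(\ell,\sigma)$ is such a pair, and let $\cT$ be the set of
tubes containing these pairs. Since each $\nu_\ell$ has mass at most $1$, there
is $X'\subset X$ with
\[
  |X'|\gtrapprox|X|,\qquad 1\lessapprox\lambda|\Sigma_\ell|\le1
  \quad(\ell\in X').
\]
For $\ell\in X'$, \eqref{eq:frostman} then gives
\begin{equation}\label{eq:spread}
  |\Sigma_\ell\cap Q|\lessapprox B^\eta(|Q|/B)^\gamma|\Sigma_\ell| .
\end{equation}
Each tube of $\cT$ contains $m$ selected pairs of weight greater than $\lambda$,
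and the total weight is at most $|X|$. Hence
\begin{equation}\label{eq:few}
  |\cT|\le|X|/(m\lambda).
\end{equation}

\emph{Step 2: eliminating $\lambda$.}
A point lies in $2B$ tubes. By \eqref{eq:two}, distinct points $\ell,\ell'$ lie
in at most $2B/|\ell-\ell'|+1$ common tubes. Summing over $\ell,\ell'\in X'$ and
using the Cauchy--Schwarz inequality, we get
\[
  (|X'|/\lambda)^2\lessapprox\Bigl(\sum_{\ell\in X'}|\Sigma_\ell|\Bigr)^2
  \lessapprox|\cT|\,|X'|\,B .
\]
With \eqref{eq:few} this gives $1/\lambda\lessapprox B/m$, and therefore
\begin{equation}\label{eq:fewer}
  |\cT|\lessapprox|X'|\,B/m^2 .
\end{equation}

\emph{Step 3: enlarging the profile.}
There are at most $2B/|X'|$ translates $X'+e$, $e\in I_B$, whose union $Y$ has at
least $B/2$ elements. Indeed, while $|Y|<B/2$, the average of $|(X'+e)\cap Y|$
over $e\in I_B$ is less than $|X'|/2$, so some translate adds more than $|X'|/2$
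new elements.

Put $\delta:=1/(2B)$. For each $x\in Y$ fix one representation $x=\ell+e$ by a
chosen translate, and take the dyadic square of side $\delta$ containing the
point $(\delta x,\delta u_\ell)\in[0,1)^2$. These squares lie in distinct
columns, so they form a $(\delta,1,4)$-set.

For each $\sigma\in\Sigma_\ell$, take the dyadic $\delta$-tube whose parameter
square contains the line of slope $\sigma/B$ through this point. By
\eqref{eq:spread}, the tubes attached to each square form a
$(\delta,\gamma,\delta^{-\varepsilon_0})$-set when $B$ is large. The intercept of
the line is $\delta(u_\ell-\sigma\ell/B-\sigma e/B)$. For a fixed $e$ and a fixed
member of $\cT$, it lies in an interval of length $\delta$, so at most two dyadic
tubes arise. By \eqref{eq:fewer}, the total number of dyadic tubes is at most
\[
  4B|\cT|/|X'|\lessapprox B^2/m^2\lessapprox B^{2\gamma+2\eta}.
\]
Since $2\eta<\varepsilon_0$, this contradicts Theorem~\ref{thm:OS} for large $B$.
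\end{proof}

\subsection{Distance of the range}

We now apply Corollary~\ref{cor:step} a bounded number of times. The same
selection lemma serves at every step, because the distribution of slopes at
resolution $1/B$ is only averaged and decreased.

\begin{lemma}\label{lem:iterate}
Fix an integer $K\ge4$ and $\beta\in(0,1]$, and let $N$ be large. Put
$B:=2^{\lfloor n/K\rfloor}$ and $L_0:=N/B^{K-3}$, so that $B^3\le L_0<2^KB^3$.
Let $\cM$ be a convex set of measures on $J_B$ that contains, with each member,
all smaller nonnegative measures. Suppose that
\begin{enumerate}
\item[(i)] every nonzero $g\in\KK^{L_0}$ has a probability measure $\mu$ on
$V(g)$ with $\mu^{[B]}\in\cM$;
\item[(ii)] for every profile of width $B$ and all $\nu_\ell\in\cM$, there is a
$B^{1-\beta}$-selection with loss at most $1/(2K)$.
\end{enumerate}
Then every nonzero $f\in\KK^N$ has a probability measure $\mu$ on $V(f)$ with
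$\|\mu\|_P\le N^{5/K}P^{-\beta}$ for all $P\le N$.
\end{lemma}

\begin{proof}
Let $L_i:=L_0B^i$ for $0\le i\le K-3$. We claim that every nonzero image of width
$L_i$ has a measure $\mu$ on its visible slopes, with mass in $[1-i/(2K),1]$,
such that
\[
  \mu^{[B]}\in\cM,\qquad
  \|\mu\|_{L_k}\le(150\,n^2B^{-\beta})^k\quad(0\le k\le i).
\]
For $i=0$ this is (i). For an image of width $L_{i+1}$, Lemma~\ref{lem:branch}
applies when $N$ is large. Take its profile, the measures $\mu_\ell$ given by the
induction hypothesis, and a selection given by (ii). Corollary~\ref{cor:step}
gives the required mass and the bound for $k=i+1$. The other properties follow
from $\mu^{[L_i]}\le\bar\mu$.

At $i=K-3$ the mass is at least $1/2$, and we normalize it to $1$. If $P\ge L_0$,
take the largest $k$ with $L_k\le P$. Then $B^{-k}\le L_0B/P$, and
\[
  \|\mu\|_P\le\|\mu\|_{L_k}\le2(150\,n^2)^KL_0B\,P^{-\beta}.
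\]
For $P<L_0$ the last expression exceeds $1$, so it bounds $\|\mu\|_P$ in that
case also. Since $L_0B\le2^KN^{4/K}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:visible}
For each $\varepsilon>0$ and all large $N$, every nonzero $f\in\KK^N$ has
$|V(f)|\ge N^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Call $\gamma\in(0,1]$ \emph{attained} if, for each $\varepsilon>0$ and all large
$N$, every nonzero $f\in\KK^N$ has a probability measure $\mu$ on $V(f)$ with
\[
  \|\mu\|_P\le N^\varepsilon P^{-\gamma}\quad\text{for all }P\le N .
\]
It suffices to show that $1$ is attained, and then to take $P=N$.

First, $1/5$ is attained. Given $K\geq4$, take $P_0$ from
Corollary~\ref{cor:start} for $\varepsilon=1/(8K)$. Let $\cM$ consist of the
measures $\nu$ of mass at most $1$ with $\|\nu\|_{P_0}\le1/(8K)$. The corollary
gives hypothesis (i) of Lemma~\ref{lem:iterate}. A member of $\cM$ gives mass at
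most $1/(4K)$ to each set of diameter at most $B/P_0$, so Lemma~\ref{lem:weak}
gives (ii) with $\beta=1/5$. As $K$ is arbitrary, the claim follows.

Next suppose that $\gamma<1$ is attained, and take $\eta$ from
Lemma~\ref{lem:strong}. Given $K\geq4$, let $\cM$ consist of the measures of mass
at most $1$ that satisfy \eqref{eq:frostman}. That lemma gives (ii) with
$\beta=\gamma+\eta$. For (i), use the attainment of $\gamma$ at width $L_0$ with
$\varepsilon=\eta/4$. If $1\le|Q|\le B$, choose $P$ with $|Q|\le B/P<2|Q|$. Then
for large $N$,
\[
  \mu^{[B]}(Q)\le2\|\mu\|_P\le4L_0^{\eta/4}(|Q|/B)^\gamma
  \le B^\eta(|Q|/B)^\gamma .
\]
For $|Q|>B$, \eqref{eq:frostman} is trivial. Since $\eta$ does not depend on $K$,
Lemma~\ref{lem:iterate} shows that $\gamma+\eta$ is attained.

Finally, the supremum of the attained exponents is itself attained, because
$P\le N$ and $\varepsilon$ is arbitrary. By the preceding paragraph it equals $1$.
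\end{proof}

\begin{theorem}[Minimum distance of the range]\label{thm:main}
Let $\Theta\subset[-1,0]$ be a fixed interval of positive length.
\begin{enumerate}
\item[(i)] If $\Theta\subset[-1/2,0]$, then $\Dp(N,\Theta)=1$ and
$\De(N,\Theta)=\log_2N+1$ for all $N\ge2$.
\item[(ii)] Otherwise, for each $\varepsilon>0$ and all
$N\ge N_0(\varepsilon,\Theta)$,
\[
  N^{1-\varepsilon}\le\Dp(N,\Theta)\le\De(N,\Theta)\le2N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Theorem~\ref{thm:one}. In case (ii), $\Theta$ contains a
dyadic interval $[\tau_0/M,(\tau_0+1)/M)$ with $M\geq2$ and
$-M\le\tau_0<-M/2$. All slopes in $W_N$ are then included in the data, and
Theorem~\ref{thm:visible} gives the lower bound. A single pixel has one nonzero
entry in each projection, which gives the upper bound.
\end{proof}

\begin{corollary}
Let $\varepsilon>0$ and let $N$ be large. The minimum distance of the range of
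the full ADRT of square images, in entries or in projections, lies between
$N^{1-\varepsilon}$ and $4N$. A square image remains uniquely determined when at
most $N^{1-\varepsilon}$ of its $4N$ projections, at unknown slopes, are replaced
by arbitrary data.
\end{corollary}

\begin{proof}
The full ADRT contains the data for $\Theta=[-1,0]$, and a single pixel has $4N$
nonzero entries. If two images are consistent with the same corrupted data, their
difference has at most $2N^{1-\varepsilon}<N^{1-\varepsilon/2}$ nonzero
projections. By Theorem~\ref{thm:main}, the difference is zero.
\end{proof}

\end{document}
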